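# ON THE PROBABILITY THAT A SMOOTHED ESTIMATE OF A PROBABILITY FUNCTION HAS A NEARBY LOCAL MINIMUM

Claude

*Autonomous unpublished manuscript*

**1.** Suppose that a probability function $v(x)=P\{f(x,\xi)<0\}$, $x\in\mathbb R^n$, is to be minimized, and that the density $p$ of the random vector $\xi\in\mathbb R^s$ is known only through independent observations $\xi_1,\dots,\xi_k$. One may then minimize the differentiable estimate

$$v_k(x)=\frac1k\sum_{i=1}^k M\Big(-\frac{f(x,\xi_i)}{h}\Big),\qquad h=h_k\to0,$$

where $M$ is a smoothed unit step. Let $x^*$ be a nondegenerate local minimum point of $v$. Tamm [1, Theorem 1] showed that $Ev_k$ has a local minimum point $\bar x_k$, and bounded by $O(1/(kh^r\varepsilon^2))$ the probability that $v_k$ has no local minimum point within distance $\varepsilon$ of $x^*$. Here $r$ describes the growth of the derivatives of the summands (typically $r=3$), and $kh^r\to\infty$ is required.

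Sharper information is available mainly for linear threshold models. Horowitz [2] found the stochastic error $(kh)^{-1/2}$ of the smoothed estimator, and Kim and Pollard [3] the error $k^{-1/3}$ of the unsmoothed one. Growing dimension is treated in [4, 5]. Consistency and exponential feasibility bounds for smoothed probability constraints are given in [6]. Local extrema of kernel density estimates are counted in [7], and regions without critical points are studied for Gaussian fields in [8].

In this paper the exponent of the probability considered in [1] is determined up to constant factors. Let $\pi_k(\varepsilon)$ be the probability that $v_k$ has no local minimum point in the open ball $B(\bar x_k,\varepsilon)$. For fixed $n\ge2$, large $k$ and all $\varepsilon\le\varepsilon_0$ we prove

$$c\,e^{-C\Phi}\le\pi_k(\varepsilon)\le C e^{-c\Phi},\qquad \Phi=kh\varepsilon^2+k\varepsilon^3+\frac\varepsilon h\log\Big(1+\frac\varepsilon h\Big).$$

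The condition $kh^r\to\infty$ is replaced by $h\ge k^{-\alpha}$ with any $\alpha<1$. The other assumptions differ from those of [1]. We need a compactly supported kernel, an exponential moment, a bounded number of monotonicity intervals of $f$, and two nondegeneracy conditions.

The first two terms of $\Phi$ correspond to the rates in [2, 3], and the upper bound containing only these terms is routine. To our knowledge, the third term and the matching lower bound are new. For example, if $h=k^{-2/3}$ and $\varepsilon=k^{-1/3}$, the first two terms are bounded, whereas $-\log\pi_k(\varepsilon)$ has order $k^{1/3}\log k$.

Several ideas are borrowed. Shifting the field for the lower bound and conditioning on its coarse part for the upper bound is the scheme of entropic repulsion [9]. Local minima are planted as in the barrier method of [10] and detected by a statistic of the kind used in [8]. For the extraction of random signs from a distribution, see [11]. The main step here is Lemma 3, which gives the cancellation responsible for the logarithm.

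**2.** Put $w(x,t)=P\{f(x,\xi)<t\}$, and let $U$ be a closed ball with centre $x^*$, which may be reduced when necessary. Positive constants $c,C$ may change from line to line. Neither they nor the meaning of "large $k$" depend on $\varepsilon$. We start from three assumptions.

A1. The kernel $K(z)=M'(-z)$ is continuously differentiable and vanishes outside $[-1,1]$, and $M(-1)=0$, $M(1)=1$. The kernel may change sign.

A2. The derivatives $w'_x$, $w''_{xx}$ exist and are continuous in $(x,t)$ for $x\in U$ and $t$ near $0$. Moreover, $v'(x^*)=0$ and $v''(x^*)$ is positive definite.

A3. Each $f(\cdot,y)$ belongs to $C^2(U)$, with $\|f'_x\|,\|f''_{xx}\|\le L(y)$ and $L\ge1$. For some $\gamma>0$ and all $x\in U$, $t\in\mathbb R$, $r>0$,
$$E\big[e^{\gamma L(\xi)};\ |f(x,\xi)-t|\le r\big]\le Cr.$$

Summing over the events $\{j\le L<j+1\}$, we get from A3

$$E\big[L^q;\ |f(x,\xi)-t|\le Lr\big]\le q!\,C^{q+1}r,\qquad q=0,1,\dots\tag{1}$$

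The summand $m(x,y)=M(-f(x,y)/h)$ satisfies

$$m=\int K(z)\,1\{f<hz\}\,dz,\qquad m'_x=-h^{-1}K(f/h)f'_x.\tag{2}$$

Three known inequalities will be used.

(I) *Bracketing* (a special case of [12, Theorem 6.8]). Fix constants $b,D$, and say that $g$ has size $\nu$ if $E|g(\xi)|^q\le q!\,\nu^2b^{q-2}$ for all integers $q\ge2$. Let all functions of a countable class have size $\nu\le b$. Suppose that for each $0<u\le1$ the class is covered by at most $(D/u)^D$ brackets whose widths have size $u\nu$. Then
$$P\Big\{\sup_g\Big|\sum_i\big(g(\xi_i)-Eg\big)\Big|>t\Big\}\le C\exp\big(-c\min\{t^2/(k\nu^2),\,t\}\big).$$
Our classes are continuous in their parameter, so countability is no restriction.

(II) *Bernstein's inequality for martingales.* Let $\zeta_1,\dots,\zeta_k$ be independent and identically distributed. Suppose that $F(\zeta_1,\dots,\zeta_k)$ changes by at most $b(\zeta)+b(\zeta')$ when an argument $\zeta$ is replaced by $\zeta'$, and that $Eb^q\le q!\,C^q\varepsilon$ for $q\ge2$. Then
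$$P\{F>EF+\lambda k\varepsilon\}\le e^{-c\lambda^2k\varepsilon},\qquad 0<\lambda\le1.$$
Indeed, the $i$-th martingale difference of $F$ is bounded by $b(\zeta_i)+Eb$, so its conditional $q$-th absolute moment is at most $2^qEb^q$.

(III) *Talagrand's inequality* [13]. If $F$ is concave and $\Lambda$-Lipschitz on $\mathbb R^k$, and $\sigma$ is a vector of independent symmetric signs, then
$$P\{|F(\sigma)-EF(\sigma)|\ge t\}\le Ce^{-ct^2/\Lambda^2}.$$

**Lemma 1.** *Let* A1–A3 *hold. There is $\varepsilon_0\in(0,1)$ such that, for large $k$, the function $Ev_k$ has a local minimum point $\bar x=\bar x_k$ with $\|\bar x-x^*\|\le C\|Ev_k'(x^*)\|\to0$, and*

$$P\Big\{\sup_{B(x,h)}\|v_k'-Ev_k'\|>r\Big\}\le Ce^{-ckh\min(r,r^2)},\qquad x\in B(\bar x,\varepsilon_0),\ r>0,\tag{3}$$

$$\pi_k(\varepsilon)\le Ce^{-ck\varepsilon^2(h+\varepsilon)},\qquad 0<\varepsilon\le\varepsilon_0.\tag{4}$$

*Inequality* (3) *also holds, with $E_Q$ in place of $E$, for a sample of any size from a law $Q$ with $dQ/dP\le2$.*

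Proof. By (2), $Ev_k(x)=\int K(z)w(x,hz)\,dz$. Its first two derivatives therefore converge uniformly to those of $v$. For small $U$ and large $k$, the eigenvalues of its Hessian lie between $c$ and $C$ on $U$. This gives the assertion about $\bar x$, as well as $\|Ev_k'(x)\|\le C\|x-\bar x\|$.

On $B(x,h)$ the coordinates of $K(f/h)f'_x$ are bounded by $CL$, and they vanish unless $|f(x,y)|\le2Lh$. By (1), this justifies differentiating once under the expectation. Their oscillation on a subset of diameter $uh$ is at most
$$C\min(L,uL^2)\,1\{|f(x,y)|\le2Lh\}.$$
By (1), the $q$-th moment of this bound is at most $q!\,C^qu^2h$ for $q\ge2$. Thus (I) applies with $\nu^2=Ch$ and gives (3). Of the distribution we used only (1), which also holds under $Q$.

Suppose that $B(\bar x,\varepsilon)$ contains no local minimum point. Then $v_k(x)\le v_k(\bar x)$ at some point $x$ of its boundary, so the increment of $v_k-Ev_k$ between $\bar x$ and $x$ is at least $c\varepsilon^2$ in absolute value. For $\varepsilon\le h$, (4) now follows from (3).

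For $\varepsilon>h$, note that by (2)
$$\sup_{x'\in B(x,r)}|m(x',y)-m(x,y)|\le\int|K(z)|\,1\{|f(x,y)-hz|\le Lr\}\,dz.$$
The right side is bounded and has mean at most $Cr$. Taking $r=u^2\varepsilon$, we see that (I) applies with $\nu^2=C\varepsilon$ to the functions $m(x,\cdot)-m(\bar x,\cdot)$, $\|x-\bar x\|\le\varepsilon$. The choice $t=ck\varepsilon^2$ gives (4). ∎

**3.** We next bound $\pi_k(\varepsilon)$ from below. Two further assumptions are needed.

A4. The set $S=\{y: f(x^*,y)=0\}$ contains points $y_1,\dots,y_n$ for which the vectors $a_j=f'_x(x^*,y_j)$ are linearly independent. Near each $(x^*,y_j)$, the function $f$ is $C^2$ in $(x,y)$, $f'_y\ne0$, and $p\ge p_0>0$.

A5. $h\ge k^{-\alpha}$ for some $\alpha\in(0,1)$.

Choose disjoint closed cubes $Y_j$ centred at $y_j$ and coordinate vectors $e_j\in\mathbb R^s$. We take $U$ and the cubes so small that on $U\times Y_j$ the local conditions of A4 hold and
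$$|f'_y\cdot e_j|\ge c,\qquad f'_x\cdot a_j\ge c.$$
Fix continuous functions $0\le\beta_j\le p_0$, supported in the interior of $Y_j$, with $\beta_j(y_j)>0$.

Taking $f$ as a new coordinate in place of $y\cdot e_j$, we see that $\{y\in Y_j:|f(x,y)|\le r\}$ has volume at most $Cr$. The same substitution shows that, as $(x,h)\to(x^*,0)$,

$$\frac1h\int\varphi\Big(\frac{f(x,y)}h,x,y\Big)\beta_j(y)\,dy\ \to\ \int_S\int\varphi(z,x^*,y)\,dz\,\frac{\beta_j(y)}{\|f'_y\|}\,dS\tag{5}$$

for continuous $\varphi$ vanishing for large $|z|$. If $s=1$, then $dS$ is the counting measure.

From now on write
$$R=\varepsilon/h,\qquad \Phi_0=kh\varepsilon^2+k\varepsilon^3+R.$$
We shall use the following consequence of the Cauchy–Schwarz inequality, valid for probability measures $P'\ll P$ and any event $\mathcal E$:

$$P(\mathcal E)\ge P'(\mathcal E)^2\big/E(dP'/dP)^2.\tag{6}$$

**Lemma 2.** *Let* A1–A5 *hold, let $\varepsilon_0$ be small and $k$ large. Then $\pi_k(\varepsilon)\ge ce^{-C\Phi}$ for $0<\varepsilon\le\varepsilon_0$. If $n=1$, $K\ge0$ and each $f(\cdot,y)$ is monotone on $U$, then $\Phi$ can be replaced by $\Phi_0$.*

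Proof. Choose $\ell=C(h+\varepsilon)$ so that $|f(x,y)|\le h$ implies $|f(\bar x,y)|\le\ell$ for $x\in B(\bar x,\varepsilon)$ and $y\in Y_1$. For $0<r\le1$ define a law $Q$ by
$$\frac{dQ}{dP}=1+r(\psi-E\psi),\qquad \psi(y)=\frac{\beta_1(y)}{p(y)}\,1\{|f(\bar x,y)|\le\ell\},$$
with $\psi=0$ outside $Y_1$. Then $0\le\psi\le1$ and $E\psi\le C\ell$. Hence $0\le dQ/dP\le2$, and the likelihood ratio of the whole sample has second moment at most $e^{Ckr^2\ell}$.

By (2) and (5), for all $x\in B(\bar x,\varepsilon)$,
$$a_1\cdot E_Qv_k'(x)=(1-rE\psi)\,a_1\cdot Ev_k'(x)-\frac rh\int K(f/h)\,(a_1\cdot f'_x)\,\beta_1\,dy\le C\varepsilon-cr.$$
Take
$$r=A\Big(\varepsilon+\sqrt{\log(2+R)/(kh)}\Big)$$
with a large constant $A$. By A5, $r\le1$ once $\varepsilon_0$ is small and $k$ is large. Cover $B(\bar x,\varepsilon)$ by $C(1+R)^n$ balls of radius $h$, and apply (3) under $Q$ to each of them. It follows that the event
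$$\mathcal E=\{a_1\cdot v_k'<0\text{ throughout }B(\bar x,\varepsilon)\}$$
has probability at least $1/2$ under $Q$. On $\mathcal E$ the ball contains no stationary point. Since $kr^2\ell\le C(1+\Phi)$, the first assertion follows from (6).

For the second assertion we may assume $R\ge1$. Take $r=A(\varepsilon+(kh)^{-1/2})$, so that $kr^2\ell\le C\Phi_0$. By (6), it suffices to show that $\mathcal E$ has probability at least $e^{-CR}$ under $Q$.

First replace the sample by a Poisson process of intensity $kQ$. Divide $B(\bar x,\varepsilon)$ into at most $CR$ intervals of length at most $h$. Conditioning on the sample size and using (3), we find that the inequality $a_1v_k'<0$ holds on a given interval with probability at least $1/4$. These events are all increasing in the points $y$ for which $a_1f(\cdot,y)$ is nondecreasing, and decreasing in the other points. The Harris–FKG inequality [14, Theorem 20.4] states that such events are positively correlated. Hence $\mathcal E$ has Poisson probability at least $e^{-CR}$.

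The event $\mathcal E$ depends only on the points in the set $\{|f(\bar x,y)|\le2L\varepsilon\}$, which has $Q$-measure $\mu\le C\varepsilon\le1/4$. Let $J$ be their number. Since $R=o(k)$, we have $|J-k\mu|>A'\sqrt{kR}$ with Poisson probability at most $2e^{-cA'^2R}$. For a large constant $A'$, this is less than half the probability of $\mathcal E$.

Given $J=j$, these points have the same law in both sampling schemes. The ratio of the binomial to the Poisson probability of $\{J=j\}$ is
$$\frac{P\{\mathrm{Poisson}(k-k\mu)=k-j\}}{P\{\mathrm{Poisson}(k)=k\}}.$$
For $|j-k\mu|\le A'\sqrt{kR}$, Stirling's formula bounds this below by $ce^{-C(j-k\mu)^2/k}\ge e^{-CR}$. Summing over these $j$ completes the proof. ∎

**4.** To obtain the third term in the upper bound, we introduce the last two assumptions.

A6. There is $N_0$ such that, for every $y$, each segment in $U$ parallel to a coordinate axis splits into at most $N_0$ intervals on which $f(\cdot,y)$ is monotone.

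A7. For each $j$ there is $l_j\in\mathbb R^s$ such that, at $(x^*,y_j)$, we have $f'_y\cdot l_j=0$ and $f''_{xy}l_j$ is not a multiple of $a_j$.

Assumption A6 holds, for instance, if $f$ is convex, concave, or polynomial of bounded degree in $x$. Assumption A7 says that the direction of $f'_x$ turns as $y$ moves along $S$. It requires $n,s\ge2$.

Throughout this section A1–A6 hold, $k$ is large, and

$$R\ge4,\qquad kh\varepsilon^2\le\log k.\tag{7}$$

In particular, $\varepsilon\to0$ and $R\le k$. Put $\delta=(1-\alpha)/(5n+5)$ if A7 holds, and $\delta=0$ otherwise.

Under A7, if $U$ and $Y_j$ were chosen small enough, then for every line $l\subset\mathbb R^n$ and every $x\in U$,

$$\operatorname{vol}\{y\in Y_j:\ |f(x,y)|\le r,\ \angle(f'_x(x,y),l)\le\theta\}\le Cr\theta.\tag{8}$$

Here and below, angles are taken between lines. To see (8), choose $b\perp a_j$ with $b\cdot f''_{xy}l_j\ne0$, and put $\varrho=(b\cdot f'_x)/(a_j\cdot f'_x)$. The $y$-gradients of $f$ and $\varrho$ are independent at $(x^*,y_j)$. So these two functions are part of a coordinate system on $Y_j$ whose Jacobian is bounded away from zero uniformly in $x$. The angle condition confines $\varrho$ to an interval of length $C\theta$, and (8) follows.

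We now represent the sample by means of random signs. For small $h$,
$$\tfrac12\sum_j\big[\beta_j(y-he_j/2)+\beta_j(y+he_j/2)\big]\le p(y).$$
Hence each observation can be generated as follows. With probability $\sum_j\int\beta_j$, the index $i$ is *marked*. In that case we draw $\eta_i$ with density proportional to $\sum_j\beta_j$ and put $\xi_i=\eta_i+\sigma_ihe/2$, where $e=e_j$ for $\eta_i\in Y_j$. Otherwise $\xi_i$ is drawn from the normalized remainder of $p$.

Let $\zeta_i$ record whether $i$ is marked, together with $\eta_i$ if it is and $\xi_i$ if it is not. The $\sigma_i$ are independent symmetric signs, independent of $\zeta=(\zeta_1,\dots,\zeta_k)$. Then

$$kv_k=V+\sum_i\sigma_ig_i,\qquad V=E[kv_k\mid\zeta],\tag{9}$$

where $g_i=0$ for unmarked $i$, and for marked $i$
$$g_i(x)=\tfrac12\big[m(x,\eta_i+he/2)-m(x,\eta_i-he/2)\big].$$

We have $|g_i|\le C$ and $\|g_i'\|\le C/h$. Let $\chi_i(x)$ indicate that $i$ is marked and $|f(x,\eta_i)|\le C_1h$. The constant $C_1$ is so large that, for marked $i$, the equality $\chi_i(x)=0$ implies $|f|>h$ on $B(x,h)\times B(\eta_i,h)$. In particular, $g_i=0$ on $B(x,h)$ whenever $\chi_i(x)=0$.

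Let $I_i$ indicate that $\chi_i$ is not identically zero on $B(\bar x,\varepsilon)$, and put $N_x=\sum_i\chi_i(x)$ and $N=\sum_iI_i$. The choice of the cubes gives

$$E\chi_i(x)\le Ch,\qquad EI_i\le C\varepsilon,\qquad \varepsilon^{-n}\int_{B(\bar x,\varepsilon)}\chi_i\,dx\le CI_i/R.\tag{10}$$

Let $\langle\cdot\rangle$ denote the average over $x\in\Omega=B(\bar x,\varepsilon/4)$. For a continuous function $u$ put
$$\operatorname{osc}_xu=\max_{\|t\|\le1}|u(x+ht)-u(x)|,\qquad |u|_*=\langle\operatorname{osc}_xu\rangle.$$
The influence of the signs is measured by
$$\Lambda=\max\Big\{\Big|\sum_i\omega_ig_i\Big|_*:\ \omega\in\mathbb R^k,\ \|\omega\|\le1\Big\}.$$

**Lemma 3.** *With probability at least $1-e^{-cR\log k}$ we have $\Lambda^2\le Ckh\,R^{-1-\delta}$.*

Proof. By (10), $|g_i|_*\le CI_i/R$. By the triangle and Cauchy–Schwarz inequalities, adding one function $g_i$ to the family increases $\Lambda^2$ by an amount between $0$ and $|g_i|_*^2$. Thus $F=R^2\Lambda^2$ satisfies $F\le CN$, and (II) applies to it with $b(\zeta_i)=CI_i$. Take $\lambda=R^{-\delta}$ in (II). By A5, $\lambda^2k\varepsilon\ge R\log k$, so it suffices to prove

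$$EF\le Ck\varepsilon R^{-\delta}.\tag{11}$$

For $\delta=0$ this follows from $F\le CN$. Assume therefore A7, and put $\theta=R^{-(1-\alpha)/5}$. By A5 and (7),
$$h\le\varepsilon=o(\theta),\qquad 1/(R\theta)\le\theta,\qquad kh\theta\ge k^{4(1-\alpha)/5}.$$

Consider the event that $N\le Ck\varepsilon$ and that, for all $x\in B(\bar x,\varepsilon)$ and all lines $l$,

$$N_x\le Ckh,\qquad \#\{i:\ \chi_i(x)=1,\ \angle(f'_x(x,\eta_i),l)\le2\theta\}\le Ckh\theta.\tag{12}$$

Its complement has probability at most $k^Ce^{-kh\theta}$. Indeed, after enlarging $C_1$ and $2\theta$ by constant factors, it suffices to bound the counts on an $h$-net of points and a $\theta$-net of lines. These counts are binomial, and their means are bounded by (8) and the volume bound preceding (5). Since $F\le Ck$, the complement contributes $o(1)$ to $EF$. We work on the event from now on.

Take a smooth function $0\le\phi\le1$, equal to $1$ on $B(\bar x,\varepsilon/2)$ and supported in $B(\bar x,\varepsilon)$, with $\|\phi'\|\le C/\varepsilon$. For marked $i,i'$ put
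$$G_{ii'}=\varepsilon^{-n}\int\phi\,h^2\,g_i'\cdot g_{i'}'\,dx,\qquad H_{ii'}=\varepsilon^{-n}\int_{B(\bar x,\varepsilon)}\chi_i\chi_{i'}\,dx.$$
Always $|G_{ii'}|\le CH_{ii'}$. We claim that

$$|G_{ii'}|\le C\theta H_{ii'}\quad\text{if}\quad\angle\big(f'_x(\bar x,\eta_i),f'_x(\bar x,\eta_{i'})\big)\ge\theta.\tag{13}$$

By (2),
$$hg_i'(x)=-\frac12\int_{-1/2}^{1/2}\Big[K'(f/h)\,(f'_y\cdot e)\,f'_x\Big]_{y=\eta_i+zhe}\,dz+O(h)\chi_i(x).$$
Up to an error $O(h)H_{ii'}$, the number $G_{ii'}$ is therefore an average of integrals
$$\varepsilon^{-n}\int K'(f_1/h)K'(f_2/h)\,\Psi\,dx.$$
Here $f_1,f_2$ are the functions $f(\cdot,y)$ with $y$ within $h/2$ of $\eta_i$ and $\eta_{i'}$ respectively. The function $\Psi$ is supported in $B(\bar x,\varepsilon)$ and satisfies $|\Psi|\le C$, $\|\Psi'\|\le C/\varepsilon$.

Since $\varepsilon=o(\theta)$, the component $Z$ of $f_1'$ orthogonal to $f_2'$ has length at least $c\theta$ throughout the ball. Also $\|Z'\|\le C$. The vector field $X=Z/\|Z\|^2$ thus satisfies
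$$X\cdot f_1'=1,\qquad X\cdot f_2'=0,\qquad |\operatorname{div}(\Psi X)|\le \frac C{\varepsilon\theta}+\frac C{\theta^2}\le\frac C{\varepsilon\theta}.$$
Integration by parts along $X$ gives
$$\int K'(f_1/h)K'(f_2/h)\Psi\,dx=-h\int K(f_1/h)K'(f_2/h)\operatorname{div}(\Psi X)\,dx.$$
To justify it, approximate $K'$ in the factor $K'(f_2/h)$ uniformly by smooth functions. The derivative of that factor along $X$ is then zero. The right side is at most $C(R\theta)^{-1}\varepsilon^nH_{ii'}$ in absolute value, and (13) follows.

For a pair not covered by (13), the angle between the gradients is at most $2\theta$ throughout the ball. Hence (10), (12) and (13) give
$$\sum_{i'}|G_{ii'}|\le Ckh\theta\;\varepsilon^{-n}\int_{B(\bar x,\varepsilon)}\chi_i\,dx\le Ck\varepsilon\theta/R^2.$$
This bounds the norm of the symmetric matrix $G$. For $u=\sum_i\omega_ig_i$ with $\|\omega\|\le1$, the Cauchy–Schwarz inequality now yields
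$$\varepsilon^{-n}\int_{B(\bar x,\varepsilon/2)}h\|u'\|\,dx\le C\sqrt{k\varepsilon\theta}/R.$$

Finally, for $0<\tau\le1$ take a $\tau$-net of the unit ball with at most $C\tau^{-n}$ points. Then
$$\operatorname{osc}_xu\le\sum_{t\in\text{net}}|u(x+ht)-u(x)|+C\tau\sum_i|\omega_i|\chi_i(x).$$
Average over $\Omega$, using (10) and $\sum_i|\omega_i|I_i\le\sqrt N$. We obtain
$$R|u|_*\le C\sqrt{k\varepsilon}\,\big(\tau^{-n}\sqrt\theta+\tau\big).$$
The choice $\tau=\theta^{1/(2n+2)}$ gives $F\le Ck\varepsilon\theta^{1/(n+1)}=Ck\varepsilon R^{-\delta}$. This proves (11). ∎

**Lemma 4.** *If $1\le T^2\le\log k$ and $kh\varepsilon^2\le T^2$, then*
$$\pi_k(\varepsilon)\le C\exp(-cRT^2)+C\exp\big(-cR^{1+\delta}e^{-C_0T^2}\big),$$
*where $c$, $C$ and $C_0\ge1$ do not depend on $T$.*

Proof. Define the depth of $u$ at $x$ by
$$d_x(u)=\min_{\|t\|=1}u(x+ht)-u(x).$$
It is concave and positively homogeneous in $u$, and $|d_x(u)-d_x(\tilde u)|\le\operatorname{osc}_x(u-\tilde u)$. If $d_x(v_k)>0$ for some $x\in\Omega$, then $v_k$ has a local minimum point in $B(x,h)\subset B(\bar x,\varepsilon)$.

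*Step 1: a function of positive depth.* Put $W_x(\cdot)=\sum_ig_i(x)g_i(\cdot)$. For marked $i$ and $\|t\|\le1$, Taylor's formula gives
$$g_i(x+ht)=\Gamma(f/h+f'_x\cdot t)+O(h)\chi_i(x),\qquad \Gamma(z)=-\frac12\int_{z-b/2}^{z+b/2}K,\quad b=f'_y\cdot e,$$
where $f$ and its derivatives are evaluated at $(x,\eta_i)$. By (5) and equicontinuity in $t$, the quantity $(kh)^{-1}E[W_x(x)-W_x(x+ht)]$ converges, uniformly in $x\in\Omega$ and $\|t\|=1$, to
$$\frac12\sum_j\int_S\int\big[\Gamma(z+f'_x\cdot t)-\Gamma(z)\big]^2dz\,\frac{\beta_j}{\|f'_y\|}\,dS.$$
The function $\Gamma$ has compact support and integral $-b/2\ne0$, so it differs from each of its nontrivial translates. Also $a_j\cdot t\ne0$ for some $j$. The limit is therefore positive, and it is continuous in $t$. Thus, for a constant $\kappa\in(0,1)$,

$$d_x(-EW_x)\ge2\kappa kh,\qquad x\in\Omega.\tag{14}$$

We also need a bound for random sums. Let $\vartheta_i$ be bounded by a constant, and independent and centred given $\zeta$. By Hoeffding's inequality, the process $t\mapsto\sum_i\vartheta_ig_i(x+ht)$ on the unit ball is conditionally sub-Gaussian for the metric $C\sqrt{N_x}\|t-t'\|$. Dudley's entropy bound gives

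$$E\Big[\operatorname{osc}_x\sum_i\vartheta_ig_i\ \Big|\ \zeta\Big]\le C\sqrt{N_x}.\tag{15}$$

*Step 2: typical values of $\zeta$.* We show that, outside an event of probability $Ce^{-cRT^2}$,

$$\langle N_x\rangle\le Ckh,\qquad \langle\operatorname{osc}_x(W_x-EW_x)\rangle\le\kappa kh/6,\qquad |V|_*\le CT\sqrt{kh}.\tag{16}$$

The first quantity has mean at most $Ckh$. By symmetrization and (15), the second has mean at most $C\sqrt{kh}=o(kh)$. By (10), both quantities, multiplied by $R$, satisfy the hypothesis of (II) with $b(\zeta_i)=CI_i$. Taking $\lambda=\kappa/12$, we see that the first two bounds fail with probability at most $2e^{-ck\varepsilon}\le2e^{-cRT^2}$.

For the third bound, (2) gives
$$\operatorname{osc}_xm(\cdot,y)\le C\big(\|f'_x(x,y)\|+Lh\big)\,1\{|f(x,y)|\le2Lh\}.$$
By A6, the integral of $|\partial f/\partial x_j|\,1\{|f|\le2Lh\}$ along a segment parallel to the $j$-th axis is at most $4N_0Lh$. Using also $h\le1/R$ and $R\ge4$, we get
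$$R\,|m(\cdot,y)|_*\le CL\,1\{|f(\bar x,y)|\le L\varepsilon\}.$$
Let $b(\zeta_i)$ be the conditional expectation, given $\zeta_i$, of the right side at $y=\xi_i$. By (1) and Jensen's inequality, (II) applies to $R|V|_*$ with this $b$. Moreover, integration of (3) gives
$$E|V|_*\le E|kv_k|_*\le Ckh\big(\varepsilon+(kh)^{-1/2}\big)\le CT\sqrt{kh}.$$
The choice $\lambda=T/\sqrt{kh}$ in (II) completes the proof of (16).

*Step 3: planting a local minimum.* Fix $\zeta$ for which (16) and the bound of Lemma 3 hold. By Markov's inequality and (14), at least half of $\Omega$ consists of points $x$ with
$$N_x\le Ckh,\qquad d_x(-W_x)\ge\kappa kh,\qquad \operatorname{osc}_xV\le CT\sqrt{kh}.$$
Fix such a point and a large constant $A$. Let $P'$ be the law under which the signs are independent with means $\mu_i=-ATg_i(x)/\sqrt{kh}$. These means tend to zero uniformly, so $P'$ is well defined. By (9),
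$$kv_k=V-\frac{AT}{\sqrt{kh}}W_x+\sum_i(\sigma_i-\mu_i)g_i.$$
By (15), with $P'$-probability at least $1/2$ the last sum has oscillation at most $C\sqrt{kh}$, where $C$ does not depend on $A$. In that case
$$d_x(kv_k)\ge(A\kappa-C)T\sqrt{kh}\ge\sqrt{kh}.$$
The likelihood ratio has second moment $\prod_i(1+\mu_i^2)\le e^{CA^2T^2}$. By (6), for a suitable $C_0\ge1$,
$$P\{d_x(kv_k)\ge\sqrt{kh}\mid\zeta\}\ge\tfrac14e^{-C_0T^2/2}.$$

*Step 4: concentration.* Put $\Delta=\langle\max\{d_x(kv_k),0\}\rangle$. Step 3 gives
$$E[\Delta\mid\zeta]\ge\tfrac18\sqrt{kh}\,e^{-C_0T^2/2}.$$
Write
$$\Delta=\langle d_x(kv_k)\rangle-\langle\min\{d_x(kv_k),0\}\rangle.$$
By (9), both averages are concave $\Lambda$-Lipschitz functions of $\sigma\in\mathbb R^k$. If $\Delta=0$, one of them differs from its conditional mean by at least $E[\Delta\mid\zeta]/2$. Hence (III) and Lemma 3 give
$$P\{\Delta=0\mid\zeta\}\le C\exp\big(-ckh\,e^{-C_0T^2}/\Lambda^2\big)\le C\exp\big(-cR^{1+\delta}e^{-C_0T^2}\big).$$
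The absence of local minimum points in $B(\bar x,\varepsilon)$ forces $\Delta=0$. The excluded values of $\zeta$ have probability at most $Ce^{-cRT^2}$, and the lemma follows. ∎

**5.** We can now state the main result.

**Theorem 1.** *Let* A1–A3 *hold and $h\to0$. There are $\varepsilon_0,c,C>0$ such that, for all sufficiently large $k$ and all $0<\varepsilon\le\varepsilon_0$:*

1) *$Ev_k$ has a local minimum point $\bar x_k$, where $\bar x_k\to x^*$, and $\pi_k(\varepsilon)\le Ce^{-ck\varepsilon^2(h+\varepsilon)}$. In particular, $v_k$ has a local minimum point with probability at least $1-Ce^{-ck}$.*

2) *If* A4–A7 *also hold, then*
$$c\,e^{-C\Phi}\le\pi_k(\varepsilon)\le Ce^{-c\Phi},\qquad \Phi=kh\varepsilon^2+k\varepsilon^3+\frac\varepsilon h\log\Big(1+\frac\varepsilon h\Big).\tag{17}$$

3) *If only* A4–A6 *are added, then*
$$c\,e^{-C\Phi}\le\pi_k(\varepsilon)\le Ce^{-c\Phi_0},\qquad\Phi_0=kh\varepsilon^2+k\varepsilon^3+\frac\varepsilon h.$$
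*If moreover $n=1$, $K\ge0$ and each $f(\cdot,y)$ is monotone on $U$, then $\pi_k(\varepsilon)\ge ce^{-C\Phi_0}$. Thus* A7 *cannot be omitted from* 2).

Proof. Assertion 1) is contained in Lemma 1, and all lower bounds in Lemma 2. For the upper bounds in 2) and 3), put
$$T^2=\max\{1,\ \delta\log R/(2C_0)\}\le\log k.$$
We claim that $\pi_k(\varepsilon)\le Ce^{-cRT^2}$. For $R<4$ this is trivial. If $kh\varepsilon^2>T^2$, then $k\varepsilon^3>RT^2$, and (4) applies. In the remaining case (7) holds, and the claim follows from Lemma 4 because
$$R^{1+\delta}e^{-C_0T^2}\ge e^{-C_0}R^{1+\delta/2}\ge cRT^2.$$
Always $T^2\ge1$, and under A7 we have $T^2\ge c\log(1+R)$. The geometric mean of the claimed bound and (4) gives the required upper bounds. ∎

**Corollary.** *Let* A1–A7 *hold and $h\to0$. For large $k$ and $2\|\bar x_k-x^*\|\le\varepsilon\le\varepsilon_0/2$, the bounds* (17) *hold also for the ball $B(x^*,\varepsilon)$. The distance from $\bar x_k$ to the set of local minimum points of $v_k$ is $O_P(\varepsilon_k)$ but not $o_P(\varepsilon_k)$, where*
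$$\varepsilon_k=\min\{h,(kh)^{-1/2}\}.$$
*If $w'_x(x^*,t)$ is Lipschitz in $t$, the distance from $x^*$ to this set is $O_P(h)$.*

Proof. The first assertion follows from the inclusions $B(\bar x_k,\varepsilon/2)\subset B(x^*,\varepsilon)\subset B(\bar x_k,2\varepsilon)$ and from $\Phi(2\varepsilon)\le8\Phi(\varepsilon)$. For the second, note that $\Phi(\varepsilon_k)\le3$ and $\Phi(t\varepsilon_k)\ge t\log(1+t)$ for $t\ge1$. For the third, the Lipschitz condition gives $\|Ev_k'(x^*)\|\le Ch$, so $\|\bar x_k-x^*\|\le Ch$ by Lemma 1. ∎

For example, let $n\ge2$, let $\xi=(\xi^0,\xi^1)$ be standard normal in $\mathbb R\times\mathbb R^n$, and let
$$f(x,\xi)=\xi^0+x\cdot\xi^1-\|x\|^2.$$
Then A2–A4, A6 and A7 hold with $x^*=0$ and $L=\|\xi^1\|+2$. One may take $y_j=(0,u_j)$ and $l_j=(0,u_{j'})$, where $u_1,\dots,u_n$ is the standard basis and $j'\ne j$. For $h=k^{-\alpha}$ and a kernel satisfying A1, some local minimum point lies within $O_P(k^{-\alpha})$ of $x^*$, however close $\alpha$ is to $1$. Like the theorem of [1], this is an existence statement. It gives no rule for selecting that point from the sample, and hence no faster estimator.

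For a fixed small $\varepsilon$, an exponential bound needs much less than A1–A7. Let $M$ be any continuous distribution function, $f$ continuous in $x$, $P\{f(x,\xi)=0\}=0$ for all $x$, and $x^*$ a strict local minimum point. For $\|x-x^*\|=\varepsilon$, the infimum of $m(x',\xi)$ over $\|x'-x\|<r$ and $h<r$ tends almost surely to $1\{f(x,\xi)<0\}$ as $r\to0$. Its mean therefore exceeds $v(x^*)$ for small $r$. Cover the sphere by finitely many such balls, and apply Hoeffding's inequality to these infima and to $v_k(x^*)$. Then $B(x^*,\varepsilon)$ contains a local minimum point with probability at least $1-C_\varepsilon e^{-c_\varepsilon k}$, for every sequence $h\to0$.

## SUMMARY

A probability function with a nondegenerate local minimum is estimated from $k$ observations, using a compactly supported kernel and a bandwidth $h\to0$ with $h\ge k^{-\alpha}$, $\alpha<1$. We consider the probability that the estimate has no local minimum within a small distance $\varepsilon$ of the local minimum of its mean. In fixed dimension $n\ge2$, under smoothness, exponential moment, piecewise monotonicity and nondegeneracy conditions, this probability lies between $ce^{-C\Phi}$ and $Ce^{-c\Phi}$ for large $k$, where $\Phi=kh\varepsilon^2+k\varepsilon^3+(\varepsilon/h)\log(1+\varepsilon/h)$. For monotone one-dimensional problems with a nonnegative kernel, the corresponding bounds hold without the logarithm.
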